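# The Nelder-Mead method can reflect forever on a smooth strongly convex function from an open set of initial simplices

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a convex function of two variables that is bounded below, the function values at the Nelder-Mead vertices have a common limit. We show that in every dimension $n\ge 15$ this can fail for a nonempty open set of initial simplices. The objective function is $C^\infty$, strongly convex, and arbitrarily close to $|x|^2$ in any fixed $C^\nu$ norm. In exact arithmetic the method only reflects, the simplices stay nearly regular and keep their size, and the best vertex is never improved although it is not the minimizer. For convex polynomials that are bounded below, the planar theorem holds in every dimension.

**Keywords:** Nelder-Mead simplex method, convex functions, counterexamples, reflection groups, spectral gap

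## 1 Introduction

The Nelder-Mead (NM) method [14] seeks a minimizer of $f:\mathbb R^n\to\mathbb R$ by moving a simplex according to comparisons of function values. Little is known about its convergence (see [16]).

Lagarias, Reeds, Wright and Wright [12] studied strictly convex functions on $\mathbb R^2$ with bounded level sets. They proved that the vertex values have a common limit and that the diameters tend to zero. Galántai [8] extended the first statement to all convex functions on $\mathbb R^2$ that are bounded below. Lagarias, Poonen and Wright [11] proved that the planar method without expansions converges to the minimizer if $f$ is $C^2$ with bounded level sets and positive definite Hessian. In higher dimensions, the results of Kelley [10] and Galántai [7] require assumptions on the course of the iteration. Gao and Han [9] showed that expansions and contractions give sufficient decrease on uniformly convex functions.

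McKinnon [13] found strictly convex functions on which the method converges to a nonstationary point. His examples start from a special triangle, and their mechanism is impossible for $C^\infty$ functions. One might therefore hope that smoothness and a random initial simplex exclude failure. At least, one might expect the theorems of [12] and [8] to hold in every dimension for almost every initial simplex.

We show that both hopes are false. For $n\ge15$ there are a $C^\infty$ function, arbitrarily close to $|x|^2$, and a nonempty open set of initial simplices from which the method reflects forever (Theorem 4). Neither the diameter nor the spread of the vertex values tends to zero, and the minimum is not approached. We know of no earlier example in which NM fails on a $C^\infty$ strongly convex function from a set of positive measure. We also show that the vertex values always have a common limit for convex polynomials that are bounded below (Theorem 5).

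The difficulty is that infinitely many vertices must approach one level surface, and this must happen for all initial simplices in an open set. We therefore make the method correct its own errors. Certain comparisons measure the sign of an error, and the chains of reflections that follow reduce it.

Several ideas are borrowed. Lemma 2 is a divisibility argument in the manner of Świerczkowski [15]. The use of commutators to gain accuracy comes from the Solovay-Kitaev algorithm [6]. Steering by Lie brackets goes back to Chow [5], and quantized feedback on shrinking scales appears in Brockett and Liberzon [4]. Fitting a function to prescribed iterates is a common device for counterexamples (see, e.g., [1]). The one deep result that we use is the spectral gap theorem of Bourgain and Gamburd [2], [3].

## 2 The Nelder-Mead simplex method

We use the version of [12], in exact arithmetic. The vertices of the nondegenerate simplex $S^{(k)}$ are ordered so that their values satisfy $f_1^{(k)}\le\dots\le f_{n+1}^{(k)}$. Omitting $k$, let $x_c$ be the centroid of $x_1,\dots,x_n$, and put $x(\lambda)=(1+\lambda)x_c-\lambda x_{n+1}$ and $f_r=f(x(1))$. The worst vertex $x_{n+1}$ is replaced as follows.

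1. **Reflection.** If $f_1\le f_r<f_n$, take $x(1)$.
2. **Expansion.** If $f_r<f_1$, take $x(2)$ if $f(x(2))<f_r$, and $x(1)$ otherwise.
3. **Outside contraction.** If $f_n\le f_r<f_{n+1}$ and $f(x(\frac12))\le f_r$, take $x(\frac12)$.
4. **Inside contraction.** If $f_r\ge f_{n+1}$ and $f(x(-\frac12))<f_{n+1}$, take $x(-\frac12)$.

In the remaining cases the simplex is shrunk towards $x_1$ by the factor $\frac12$.

Reflections have a convenient matrix form. Let $\Delta$ be a regular simplex with unit edges and vertices $y_1,\dots,y_{n+1}$. Let $R_i$ be the orthogonal reflection in the facet opposite to $y_i$. Then

$$R_iy_j=y_j\quad(j\ne i),\qquad R_iy_i=\frac2n\sum_{j\ne i}y_j-y_i. \tag{1}$$

Every simplex is $X\Delta$ for an affine map $X$, and the NM reflection of its vertex $Xy_i$ produces $XR_i\Delta$.

## 3 The planar results and the role of reflections

If $f$ is convex and bounded below, each sequence $f_i^{(k)}$ decreases to a limit $f_i^*$ ([8], Lemma 6).

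**Theorem 1** ([12], Theorems 5.1 and 5.2). *If $f$ is strictly convex on $\mathbb R^2$ with bounded level sets, then $f_1^*=f_2^*=f_3^*$ and $\operatorname{diam}S^{(k)}\to0$.*

**Theorem 2** ([8], Theorem 3). *If $f$ is convex and bounded below on $\mathbb R^2$, then $f_1^*=f_2^*=f_3^*$.*

The next lemma identifies the only obstacle to Theorem 2 in higher dimensions.

**Lemma 1.** *Let $f$ be convex and bounded below on $\mathbb R^n$, and suppose that $f_1^*<f_{n+1}^*$. Then eventually the best vertex is fixed and every step is a reflection.*

*Proof.* Take the largest $\ell$ with $f_\ell^*<f_{n+1}^*$. By Corollary 2 and Lemma 10 of [8], eventually there is no shrinking and the first $\ell$ vertices are fixed. Hence step 2 does not occur, and every incoming vertex has value at least $f_{n+1}^*$. By convexity, an accepted contraction point has value at most $f_{n+1}-(f_{n+1}-f_1)/(2n)$. This is less than $f_{n+1}^*$ for large $k$. □

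## 4 Chains of reflections of three vertices

In this section only $y_1,y_2,y_3$ move, and $n\ge3$. We construct chains of reflections whose accuracy is much finer than the spacing of their vertices.

Place the origin at the centroid of the other $n-2$ vertices. Identify the span of $y_1,y_2,y_3$ with $\mathbb R^3$, scaled so that these points lie on the unit sphere $\Sigma$. Let $e_1$ be the unit vector along $y_1+y_2+y_3$. We give $SO(3)$ its bi-invariant metric and identify its Lie algebra with $(\mathbb R^3,\times)$.

A word $w=i_1\cdots i_k$ in the letters $1,2,3$ also denotes the product $R_{i_1}\cdots R_{i_k}$, and $w^{-1}$ is the reversed word. A word is *reduced* if adjacent letters differ. Let $V(w)$ be the set of vertices of the triangles $w'\{y_1,y_2,y_3\}$, where $w'$ runs over all prefixes of $w$. The last letter of $w$ *creates* the vertex $v(w)=wy_{i_k}$.

**Lemma 2.** *The points $y_1,y_2,y_3$ and $v(w)$, for nonempty reduced $w$, are distinct. There is $c_0>0$ such that those arising from words of length at most $k$ are at distance at least $c_0n^{-k}$ from each other and from $\pm e_1$.*

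*Proof.* Choose a prime $p$ with $t=|2/n|_p>1$, and use coordinates in the basis $y_1,y_2,y_3$. By (1) and induction, the largest $p$-adic absolute value of a coordinate of $v(w)$ is $t^k$ when $w$ has length $k$. Indeed, the vertex created last enters the next one with coefficient $2/n$ and dominates the other terms. So $v(w)\ne y_i$.

If $w'$ is not a prefix of $w$, then $v(w')=w\,v(u)$, where $u$ is the reduced form of $w^{-1}w'$. Hence $v(w')\ne v(w)$.

The coordinates are integer multiples of $n^{-k}$, which gives the mutual distances. The rotation by $2\pi/3$ about $e_1$ maps each of the points to a different one. This gives the distance from $\pm e_1$. □

Call a word *admissible* if it is reduced, has even length, begins with 1 and ends with 2. Concatenations of admissible words are admissible. Let $\mu$ be the uniform measure on the three *syllables* $1212$, $1232$, $1312$.

**Theorem 3** (Bourgain and Gamburd [2], [3]). *Suppose that a symmetric probability measure on $SO(3)$ has finite support, consisting of matrices with algebraic entries that generate a dense subgroup. Then the spectrum of its convolution operator on the mean-zero $L^2$ functions is bounded away from 1.*

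The theorem is stated there for $SU(2)$, and it passes to $SO(3)$ by lifting.

By Lemma 2 the reduced words of even length form a free group of rotations. The quotients $1232\,(1212)^{-1}=123121$ and $1312\,(1212)^{-1}=1321$ do not commute. They therefore generate a nonabelian free group, which is dense because every proper closed subgroup of $SO(3)$ is virtually abelian.

Let $T$ be convolution by $\mu$. Theorem 3, applied to $TT^*$, gives $\|T\|<1$ on mean-zero functions. Evaluating $\langle T^L1_B,1_{B'}\rangle$ for balls of radius comparable to $\varepsilon$, we obtain a constant $C$ such that

$$C^{-1}\varepsilon^3\le\mu^{*L}(B(g,\varepsilon))\le C\varepsilon^3\qquad\bigl(g\in SO(3),\ \varepsilon<\tfrac12,\ L\ge C\log(1/\varepsilon)\bigr). \tag{2}$$

In particular, admissible words are dense in $SO(3)$.

We work at *levels* $j\ge J$, where $J$ is large. Implied constants do not depend on $j$ or $J$, and $o(\cdot)$ is uniform in $j\ge J$ as $J\to\infty$. Put

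$$\rho_j=2^{-4j^2},\qquad \varepsilon_j=2^{-j^3},\qquad Q_j=j^4 .$$

Fix admissible words $p_1,\dots,p_q$. Given an orthonormal basis $e_1,e_2,e_3$, write $(k,l)$ for $ke_1+le_2$, and put

$$D=\{d\in\mathbb Z^2:0<|d|_\infty\le q\},$$

$$C_j=\{0\}\cup\{\pm\sigma e_i:\ 1\le i\le3,\ \sigma\text{ a power of }2,\ 2^j\varepsilon_j\le\sigma\le4^{-j}\rho_j\}.$$

**Definition 1.** A *system of level $j$* consists of admissible words $x_j(d,c)$, for $(d,c)\in D\times C_j$, and a finite set $U_j\subset\Sigma$ containing $y_1,y_2,y_3$, such that:

- (a) $x_j(d,c)$ is within $\varepsilon_j$ of $\exp(\rho_jd+c)$;
- (b) $x_j((i,-i),0)$ begins with $p_i$, for $1\le i\le q$;
- (c) $V(x)\subset U_j\cup xU_j$ for each word $x$ of the system;
- (d) the points of $U_j$ are at least $2^j\rho_j$ apart, and $|u\cdot e_3|\ge2^{-j}$ for $u\in U_j$.

**Lemma 3.** *For large $J$ and a suitable choice of $e_2,e_3$, there is a system of level $J$ with $|U_J|=J^{O(1)}$.*

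*Proof.* Choose $e_3\perp e_1$ uniformly at random. Independently for each $(d,c)$, take $x=pw_1w_2w_3$, where $p$ is the prefix required by (b), or is empty. Each $w_i$ consists of $L=O(J^3)$ independent random syllables, with $L$ large enough for (2) at $\varepsilon=\varepsilon_J$.

Given $e_3$, condition each word on (a). By (2), the conditional law of any two of $w_1,w_2,w_3$ is at most a constant times their original law. So events involving at most two pieces from each of at most two words may be estimated without the conditioning.

Put $\delta=2^{-J/2}$ and $l=\lfloor c_1J\rfloor$. Take $c_1>0$ so small that Lemma 2 gives distances greater than $2\delta$ for words of length $4l+4+\max_i|p_i|$.

Consider a vertex created in a syllable that is preceded by at least $l$ random syllables. Fix everything except the $l$ syllables just before it. By Lemma 2 the vertex takes $3^l$ values that are more than $2\delta$ apart. It therefore lies in a given ball of radius $\delta$ with probability at most $3^{-l}$. The same holds for reversed words. Vertices created within $l$ syllables of the start, or of each other, are covered directly by Lemma 2.

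There are $J^{O(1)}$ vertices in all. Hence, with probability $1-o(1)$, distinct points are $\delta$-separated in each of the sets

$$V(w_2w_3),\qquad V(pw_1)\cup V(w_3^{-1}),\qquad Z\cup Z'.$$

Here $Z$ is $V(pw_1w_2)$ or $V(w_3^{-1})$, and $Z'$ is either of these sets for another word of the system.

The same argument keeps the points of the sets $Z$ at distance at least $\delta$ from $\pm e_1$. For such a point $u$, the probability of $|u\cdot e_3|<\delta^2$ is $O(\delta)$. So we may also assume that $|u\cdot e_3|\ge2^{-J}$ on all these sets.

Let $U_J$ be the union, over all words $x$, of

$$V(pw_1w_2)\quad\text{and}\quad x^{-1}\bigl(V(x)\setminus V(pw_1w_2)\bigr)\subset V(w_3^{-1}).$$

Then (c) holds. Only one kind of pair has not been treated: a vertex created in $w_2$, and a point $x^{-1}v$ with $v$ created in $w_3$ of the same word. These are at least $\delta-O(\rho_J)$ apart, by the separation of $V(w_2w_3)$. This proves (d). □

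Products of the words of a system follow paths in the lattice $\mathbb Z^2$. Distinct lattice points give separated vertices, and the endpoint of a path can be tuned.

**Lemma 4.** *Let a system of level $j$ be given. To distinct points $m\in\mathbb Z^2$ with $|m|=j^{O(1)}$ assign rotations $g_m=\exp(\rho_jm+o(2^{-j}\rho_j))$. Then the points $g_mu$, $u\in U_j$, belonging to different pairs $(m,u)$ are at least $2^{-j-1}\rho_j$ apart.*

*Proof.* For different $u$ the distance is at least $(2^j-j^{O(1)})\rho_j$. For equal $u$ it is $\rho_j|(m-m')\times u|+o(2^{-j}\rho_j)$, and $|(m-m')\times u|\ge|u\cdot e_3|$. □

**Lemma 5.** *Let a system of level $j$ be given. Let $d_1,\dots,d_M\in D$ with $M=j^{O(1)}$, and let $h=\exp(\rho_j\sum d_k+o(4^{-j}\rho_j))$.*

*(i) Given any $Q_j$ positions, there are $c_k\in C_j$, zero outside these positions, such that $\prod_k x_j(d_k,c_k)$ is within $O(2^j\varepsilon_j)$ of $h$.*

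*(ii) If the path contains $Q_j$ steps $e_1$ followed by $Q_j$ steps $e_2$, then the accuracy $O(2^j\varepsilon_j\rho_j)$ can be reached with $c_k=0$ outside these steps.*

*Proof.* A *switch* for a vector $c$ is a local change of the word that multiplies the product on the left by $\exp(c+o(|c|))$. All partial products are $o(1)$-close to the identity. So replacing $x_j(d,0)$ by $x_j(d,c)$ is a switch for $c$, whatever the other factors are. We reserve one position for each nonzero $c\in C_j$.

For $c\ne0$ the commutator of $x_j(d,c)$ and $x_j(d,0)$ is $\exp(\rho_j\,c\times d+o(\rho_j|c|))$. Exchanging these two words, when they are adjacent, is thus a switch for $\pm\rho_j\,c\times d$. In case (ii) we use $d=e_1,e_2$ and reserve such pairs for all $\pm\sigma e_i$ with $\sigma$ a power of 2 in $[2^j\varepsilon_j\rho_j,\,2^j\varepsilon_j)$. Only $O(j^3)$ positions are needed altogether.

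Let $z$ be the logarithm of $h$ times the inverse of the current product. Before any switch is used, $z=o(4^{-j}\rho_j)$. Go through the available $\sigma$ in decreasing order. If $|z|_\infty\le\frac43\sigma$, use the switch for $\operatorname{sign}(z_i)\sigma e_i$ whenever $|z_i|>\sigma/2$. Afterwards $|z|_\infty\le\sigma/2+o(\sigma)\le\frac43\cdot\frac\sigma2$. So the process continues down to the smallest $\sigma$. □

**Lemma 6.** *For large $J$ there are systems of all levels $j\ge J$ with $|U_j|=2^{O(j\log j)}$ and $U_{j+1}=G_jU_j$. Here $G_j$ is a family of rotations as in Lemma 4. It assigns the identity to the origin, and its other lattice points have positive first coordinate.*

*Proof.* We start from Lemma 3 and construct level $j+1$ from level $j$. Write $Q=Q_j$. Number the pairs $(d,c)\in D\times C_{j+1}$ by $l=1,2,\dots$, so that $((i,-i),0)$ has number $i$ for $i\le q$. To the pair with number $l$ we assign the following closed path.

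- *Entry.* If $l\le q$, go from $0$ to $(l,-l)$ in one step. Otherwise take the step $(q,-q)$ and then steps $(1,-1)$ to $(l,-l)$.
- *Middle.* Take $Q$ steps $e_1$ and then $Q$ steps $e_2$.
- *Exit.* Take steps $(-1,1)$ to $(Q,Q)$, and then steps $(-1,-1)$ to $0$.

The middle parts are disjoint, and each meets the entries and exits only at its endpoints.

Since $\rho_{j+1}=o(4^{-j}\rho_j)$, Lemma 5(ii) applies with $h=\exp(\rho_{j+1}d+c)$. Let $x_{j+1}(d,c)$ be the resulting word. It satisfies (a), because $2^j\varepsilon_j\rho_j=o(\varepsilon_{j+1})$. Property (b) is inherited from the first step.

To a point of an entry, or an interior point of a middle part, assign the product of the words leading to it. To a point of an exit assign the inverse of the product of the remaining words. Entries and exits use only $c_k=0$, so these assignments do not depend on the path. They define $G_j$, which satisfies the hypothesis of Lemma 4 with errors at most $j^{O(1)}4^{-j}\rho_j$.

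Property (c) at level $j$ gives (c) for $U_{j+1}=G_jU_j$. Lemma 4 gives the separation in (d). Finally, $|u\cdot e_3|$ decreases by at most $j^{O(1)}\rho_j$, and $|G_j|=j^{O(1)}$. □

## 5 Five blocks of vertices

Let $n\ge15$. The vertices $y_{16},\dots,y_{n+1}$ will never move, and we now place the origin at their centroid. The vertices $y_1,\dots,y_{15}$ have a common norm $r$, which exceeds the norms of the fixed vertices. They span a 15-dimensional space $E$. Divide them into five *blocks* of three, indexed by $a$ modulo 5.

Let $z$ be the centroid of $\Delta$. Then $R_i$ is the linear reflection with normal $y_i-z$. Let $W_a$ be the span of the three normals of block $a$, and let $s_a$ be their sum. Let $P_a$ be the orthogonal complement of $s_a$ in $W_a$. It is spanned by the edges of the block.

By symmetry, $P_a$ is orthogonal to $z$ and to all vertices outside the block, and hence to $W_b$ for $b\ne a$. The vectors $s_a$ are independent, they satisfy $s_a\cdot s_b<0$ for $a\neq b$, and $\sum s_a=(n-14)z$.

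Reflections of block $a$ keep its vertices on the sphere

$$\Sigma_a=\{x\in z+W_a:|x|=r\}.$$

These five spheres are disjoint. We identify each with the sphere $\Sigma$ of Section 4. Let $K_a\subset SO(W_a)$ be the group of rotations of the plane $P_a$; these are the rotations about $e_1$. For $b\ne a$, the group $K_a$ fixes $\Sigma_b$ pointwise and commutes with $O(W_b)$.

**The background function.** Let $u_a,u_a'$ be an orthonormal basis of $P_a$. For block $a$ define the linear functions

$$L_0=u_{a+1}\cdot x,\quad L_1=u_{a+1}'\cdot x,\quad L_2=u_{a+2}\cdot x,\quad L_3=u_{a+2}'\cdot x .$$

They vanish on $\Sigma_a$. Let $t_1,t_2,t_3$ be orthonormal coordinates of the projection of $x-z$ on $W_a$.

Choose smooth cutoff functions $\chi_a$, equal to 1 near $\Sigma_a$. Their supports are to be compact and disjoint, and to avoid the origin and the fixed vertices. For $\gamma>0$ and small vectors $\theta_a\in W_a$, put

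$$f_0(x)=|x|^2+\gamma\sum_a\chi_a\,(L_1+t_1L_2+t_2L_3),\qquad \pi_a(x)=L_0+\theta_a\cdot x, \tag{3}$$

where $L_i$ and $t_i$ are those of block $a$. Then $f_0=r^2$ on each $\Sigma_a$. The functions $\pi_a$ will serve to recognize individual vertices.

For an affine map $Y$ near the identity, define the *errors*

$$F_a(Y)=(f_0\circ Y-r^2)|_{\Sigma_a},\qquad \Pi_a(Y)=(\pi_a\circ Y-\pi_a)|_{\Sigma_a}.$$

The first lies in the 9-dimensional space of polynomials of degree at most 2 on $\Sigma_a$. The second lies in the 4-dimensional space of affine functions. Together they define a smooth map $\Phi(Y)\in\mathbb R^{65}$ with $\Phi(I)=0$.

**Lemma 7.** *If all $\theta_a=0$, the derivative of $\Phi$ at $I$ maps $\mathfrak{so}(E)$ onto $\mathbb R^{65}$.*

*Proof.* For $A\in\mathfrak{so}(E)$ let $\dot L_i(x)=L_i(Ax)$, an affine function on $z+W_a$. Since $|x|^2$ is rotation invariant, the derivatives of $\Pi_a$ and $F_a$ are $\dot L_0$ and $\gamma(\dot L_1+t_1\dot L_2+t_2\dot L_3)$.

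For all $b$ simultaneously, we may prescribe the skew form $u\cdot Av$ for $u\in P_b$ and $v$ in

$$P_{b-1}\oplus P_{b-2}\oplus\operatorname{span}(s_{b-1},s_{b-2},z).$$

Indeed, each unordered pair of distinct blocks occurs once, and $s_{b-1},s_{b-2},z$ are independent. So for all $a$ we may prescribe the linear parts of $\dot L_0,\dots,\dot L_3$ and the values of $\dot L_0,\dot L_1$ at $z$.

The equation of $\Sigma_a$ eliminates $t_3^2$. The sum $t_1\dot L_2+t_2\dot L_3$ supplies every other quadratic term, and $\dot L_1$ then adjusts the affine part. □

**Coordinates for the errors.** Consider words $o=w13$ with $w$ admissible. They are dense in $SO(3)$. A continuous function with $F(oy_1)=F(oy_2)$ for all such $o$ is therefore constant on $\Sigma$. Hence we can fix such words $o_1,\dots,o_{13}$ for which the following numbers are linear coordinates of $(F_a,\Pi_a)$:

$$F_a(o_ky_1)-F_a(o_ky_2)\ \ (k\le8),\qquad F_a(o_9y_1),\qquad \Pi_a(o_ky_1)\ \ (k\ge10). \tag{4}$$

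We call the first eight *strong*, and choose them so that they determine $F_a$ up to a constant. The other five are *weak*. In these coordinates $\Phi=(\phi_1,\dots,\phi_{65})$, with 40 strong and 25 weak entries. In Section 4 we take $q=26$ and

$$p_{2k-1}=o_k1232,\qquad p_{2k}=o_k2132. \tag{5}$$

By Lemma 7, choose $A_i\in\mathfrak{so}(E)$ that the derivative maps to the $i$th unit vector. Put $\eta=10^{-4}$. By continuity there are a neighborhood $\mathcal N$ of $I$ and $\theta_0\in(0,1)$ with the following property, whenever all $|\theta_a|\le\theta_0$.

**(P)** For $Y\in\mathcal N$ and small $t$, replacing $Y$ by $Y\exp(tA_i+o(t))$ adds $t$ to $\phi_i$ and leaves the other coordinates unchanged, up to an error of at most $\eta|t|$ in each coordinate.

A single block can produce only rotations of its own space $W_a$. The next lemma overcomes this.

**Lemma 8.** *Fix a block $a$ and $0\ne B\in\mathfrak{so}(W_a)$. There are a number $s$ and finitely many finite products $g_l(t)=\prod_k\exp(tB_{lk})$, with each $B_{lk}$ in some $\mathfrak{so}(W_b)$, that have the following property. For small $t>0$, every $A\in\mathfrak{so}(E)$ can be written as*

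$$A=\sum_l\lambda_l\,g_l(t)Bg_l(t)^{-1},\qquad|\lambda_l|\le t^{-s}|A|.$$

*Proof.* Take unit vectors $u\in P_b$ and $u'\in P_{b'}$, with $b\ne b'$. Up to nonzero factors,

$$[u\wedge s_b,u'\wedge s_{b'}]=u\wedge u',\quad[u\wedge u',u'\wedge s_{b'}]=u\wedge s_{b'},\quad[u\wedge s_b,u\wedge s_{b'}]=s_b\wedge s_{b'}.$$

So the groups $SO(W_b)$ generate $SO(E)$. Since $\mathfrak{so}(15)$ is simple, the conjugates of $B$ span it. Choose a basis of conjugates $g_l(1)Bg_l(1)^{-1}$. The determinant of the elements $g_l(t)Bg_l(t)^{-1}$ is analytic in $t$ and nonzero at $t=1$. It thus vanishes at most to finite order at $0$, and Cramer's rule gives the bound. □

## 6 Failure from an open set of initial simplices

**Theorem 4.** *Let $n\ge15$, let $\nu\ge2$ be an integer, and let $0<\epsilon<1$. There are $f\in C^\infty(\mathbb R^n)$ and a nonempty open set $\mathcal O$ of nondegenerate simplices with the following properties.*

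*(i) The function $f-|x|^2$ has compact support, vanishes near $0$, and has $C^\nu$ norm less than $\epsilon$. The Hessian of $f$ lies between $(2-\epsilon)I$ and $(2+\epsilon)I$, and $\min f=f(0)=0$.*

*(ii) For every $S^{(0)}\in\mathcal O$, every NM iteration is a reflection, and all edges of all $S^{(k)}$ have lengths between $1-\epsilon$ and $1+\epsilon$.*

*(iii) For every $S^{(0)}\in\mathcal O$,*

$$\min f<f_1^{(0)}=f_1^*<f_{n+1}^*.$$

*Proof.* Choose $\gamma$ so small that $f_0$ satisfies (i) with $\epsilon/2$. Then fix the objects of Section 5, and finally take $J$ large. Put

$$\alpha_j=2^{-j^{9/4}},\qquad\beta_j=2^{-j^{5/2}},\qquad\tau_j=2^{-j^3/3}.$$

In the list $\rho_j,\alpha_j,\beta_j,\tau_j$, each term is $o(\cdot)$ of every fixed power of the preceding one. This remains true if the indices differ by one. Also $2^j\varepsilon_j=o(\tau_{j+1}^2)$.

Let $\mathcal O$ consist of the simplices $Y\Delta$ such that $Y$ is sufficiently close to $I$, $|\Phi(Y)|_\infty<\tau_J$, and no vertex is $0$. This set is open and nonempty.

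**Step 1. A list of corrections.** A *correction* $(i,\sigma)$ at level $j$ reads the sign of $\phi_i(Y)+\xi$, where $\xi$ is a reading error. It replaces $Y$ by

$$Y\exp(\mp\sigma A_i+o(\sigma)). \tag{6}$$

The upper sign is used for a positive reading, the lower sign for a negative one, and either sign for zero. Let $\Phi_s$ be the largest absolute value of a strong coordinate. We allow

$$\xi=o(\Phi_s)\ \text{ for strong }i,\qquad\xi=o(|\Phi|_\infty)+O(\Phi_s/\alpha_j)\ \text{ for weak }i. \tag{7}$$

By (P), the new value of $|\phi_i|$ is at most $\max(|\phi_i|-\sigma,\ \sigma+|\xi|)+\eta\sigma$.

A *sweep* of size $\sigma$ performs $(i,\sigma)$ for each of the 40 strong coordinates. If $\Phi_s\le2\sigma$ before the sweep, then $\Phi_s\le\frac32\sigma$ after it.

A *cleaning* of size $\tau$ consists of the sweeps of sizes $\frac\tau2(\frac34)^k$, $k=0,1,\dots$, continued as long as the size is at least $\tau^2$. It reduces the bound $\Phi_s\le\tau$ to $\Phi_s\le2\tau^2$. It changes each weak coordinate by at most $80\eta\tau$.

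A *round* of size $\tau$ performs, for each of the 25 weak coordinates $i$, a cleaning of size $\tau$ followed by the correction $(i,\tau/2)$. We assign the round to level $j$ if $\tau_{j+1}<\tau\le\tau_j$.

Suppose that $|\Phi|_\infty\le\tau$ before the round. Because of the cleanings, the weak readings have $\xi=o(\tau)$. The errors in (P) add at most $25\cdot81\eta\tau<0.21\tau$ to each weak coordinate. Hence $|\Phi|_\infty\le2\tau$ during the round, and $|\Phi|_\infty\le\frac34\tau$ after it.

We fix the list of corrections formed by the rounds of sizes $\tau_J(\frac34)^k$, $k\ge0$. It does not depend on $Y$. Level $j$ contains $j^{O(1)}$ corrections, with $\tau_{j+1}^2\le\sigma\le\tau_j$. The sum of all sizes is $O(\tau_J)$. So, starting from $\mathcal O$, the map $Y$ stays in $\mathcal N$, and $|\Phi|_\infty\le2\tau_j$ at level $j$.

**Step 2. Chains of reflections that perform the corrections.** We divide the reflections into *passages*, each of which moves one block. Between passages the simplex is written as

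$$Y\kappa_1\cdots\kappa_5\Delta,\qquad\kappa_a\in K_a.$$

Initially all $\kappa_a=I$. If block $a$ follows a word $w$ with $\kappa_aw=h\kappa_a'$, then $Y$ becomes $Yh$ and $\kappa_a$ becomes $\kappa_a'$. We call $h$ the *effect* of the passage. The vertices of block $a$ during the passage form the set $Y\kappa_aV(w)$. Both facts follow from the properties of the groups $K_b$.

Let $(i,\sigma)$ be a correction at level $j$. Suppose that $\phi_i$ belongs to block $a$ and to the word $o_k$. Apply Lemma 8 to $A_i$ with $t=\beta_j$.

The correction begins with five passages of intended effect $I$, one for each block, with block $a$ first. It continues with one passage for each exponential factor of

$$\prod_lg_l(\beta_j)\exp(\mp\sigma\lambda_lB)\,g_l(\beta_j)^{-1}=\exp\bigl(\mp\sigma A_i+O(\sigma^2\beta_j^{-2s})\bigr). \tag{8}$$

The number of passages is bounded, and each intended effect is within $O(\beta_j)$ of $I$. There are two *versions*, $+$ and $-$, for a positive and a negative reading. They differ only in the passages of block $a$.

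We now choose the words. For a given block, let $\kappa^{(j)}$ be its rotation at the start of level $j$. During this level the block follows a lattice path that starts at the origin. Passages begin and end at points $(m,0)$, where the rotation of the block is defined to be $\kappa^{(j)}\exp(m\rho_je_1)$.

- A passage of a block other than $a$ consists of $Q_j$ steps $e_1$.
- A passage of block $a$ contains $Q_j$ steps $2e_1$, with the following additions at the beginning and the end of the correction.
- Suppose that block $a$ begins the correction at $(m,0)$. Version $+$ first takes the step $(2k-1,1-2k)$ and then steps to $(m+2,0)$. Version $-$ first takes the step $(2k,-2k)$ and then steps to $(m+1,0)$.
- At the end of its last passage, version $-$ takes one extra step $e_1$.

The two versions have the same first and last lattice points, and no others in common.

Apply Lemma 5(i) to the $Q_j$ equal steps of each passage. This gives a word whose effect is within $O(2^j\varepsilon_j)=o(\sigma)$ of the intended one. By (8), the two versions produce (6). By (5), version $+$ begins with $o_k123$ and version $-$ with $o_k213$. We call the step after $o_k$ the *test*.

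**Step 3. Labels.** Fix a block. To each visited lattice point we assign a rotation, called a *node*. At an end of a passage, the node is the rotation of the block defined in Step 2. Inside a passage, it is the initial rotation multiplied by the partial product. Put

$$\Lambda_j=\{gu:\ u\in U_j,\ g\text{ a node of level }j\text{ other than the last}\}.$$

The last node is $\kappa^{(j+1)}$, and it is counted at level $j+1$. The points of $\bigcup_j\Lambda_j$ are called *labels*. We have $|\Lambda_j|=2^{O(j\log j)}$.

All nodes of level $j$ other than the last have smaller first lattice coordinate than the last. By Lemma 6, these nodes together with $\kappa^{(j+1)}G_j$ belong to distinct lattice points. After multiplication by $(\kappa^{(j)})^{-1}$ they satisfy the hypothesis of Lemma 4. All labels of levels above $j$ lie within $j^{O(1)}\rho_{j+1}$ of $\kappa^{(j+1)}U_{j+1}=\kappa^{(j+1)}G_jU_j$. Therefore

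$$\text{each point of }\Lambda_j\text{ is at distance at least }2^{-j-2}\rho_j\text{ from every other label.} \tag{9}$$

Consider a passage $w$ of level $j$ that starts from $\kappa$. By property (c), each vertex in $\kappa V(w)$ is a point $gu$, where $g$ is a node of the passage and $u\in U_j$. At the final node this holds up to the effect of the passage, hence within $O(\beta_j)$. By (9) this assigns a unique label to the vertex, and the label does not change from one passage to the next.

Fix a choice of versions for all corrections. The words of the block then concatenate to one infinite reduced word. A vertex of this word with label $gu$ is exactly $\tilde gu$, where $\tilde g$ is the product of the word up to the node $g$. By Lemma 2, different vertices therefore have different labels.

Now compare the two versions of one correction. A common label must belong to the first or the last node. By Lemma 2, applied to the words or to their reversals, it labels a vertex of their common prefix $o_k$ or of their longest common suffix. Conversely, corresponding vertices of this prefix or suffix have the same label, by (9).

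Hence we can order the labels of all vertices of all blocks by the time at which they are reflected, consistently for all choices of versions. First order them by passages. Within a passage that has two versions, use the following order, omitting the items that do not occur in that passage:

1. the labels reflected during $o_k$;
2. the labels of vertices 1 and 2 at the test, which are tied;
3. the label of vertex 3 at the test;
4. the labels that occur only in version $+$;
5. the labels that occur only in version $-$;
6. the labels reflected during the common suffix.

At most $2^{O(j\log j)}$ labels $v$ are reflected at level $j$. Give them *heights* $H(v)\in[\alpha_j/2,\alpha_j]$ that decrease in this order, with gaps of at least $\alpha_j\rho_j$. Tied labels receive equal heights. Since $\alpha_{j+1}\le\alpha_j/4$, the heights also decrease from level to level.

**Step 4. The function.** We first choose $\theta_a$ so that $\pi_a$ separates the labels on $\Sigma_a$. Recall that $\pi_a(v)=\theta_a\cdot v$ there.

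A label $v$ reflected at level $j$ lies in $\Lambda_j\cup\Lambda_{j+1}$. By (9), all other labels are at distance at least $\rho_j^{3/2}$ from it. They are covered by $2^{O(j\log j)}$ balls of radius $\rho_j^3$ centered at labels $v'\ne v$. Indeed, we may take as centers the labels of levels below $2j$ and the points of $\kappa^{(2j)}U_{2j}$.

Choose $\theta_a$ uniformly on the sphere of radius $\theta_0$ in $W_a$. The probability of $|\theta_a\cdot(v-v')|<6\rho_j^3$ is $O(\rho_j^{3/2})$. The sum over all $j$, $v$ and centers $v'$ is less than 1. So we can fix $\theta_a$ such that

$$|\pi_a(v)-\pi_a(v')|\ge5\rho_j^3 \tag{10}$$

for every label $v$ reflected at level $j$ and every other label $v'$ of the block.

Let $\psi$ be a smooth function that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Define

$$f(x)=f_0(x)+\sum_v\chi_a(x)\,\psi\!\left(\frac{\pi_a(x)-\pi_a(v)}{\rho_j^3}\right)\bigl(H(v)+\alpha_jM_v(x)\bigr). \tag{11}$$

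The sum is over all labels that have a height. In it, $a$ is the block of $v$, and $j$ is the level at which $v$ is reflected.

We put $M_v=0$ unless $v$ labels vertex 1 at the test of a weak coordinate. In that case, let $\kappa$ be the rotation of block $a$ at the start of the correction, and put

$$M_v(x)=f_0(x)-r^2\quad(k=9),\qquad M_v(x)=\pi_a(x)-\pi_a(\kappa o_ky_1)\quad(k\ge10).$$

By (10) the terms of the sum have disjoint supports. For each fixed $m$, the $C^m$ norms of the terms of level $j$ add up to at most $C_m2^{O(j\log j)}\alpha_j\rho_j^{-3m}$. This is summable in $j$, so $f\in C^\infty$. For $m=\nu$ the sum over $j\ge J$ tends to zero as $J\to\infty$. This proves (i).

**Step 5. The method follows the chains.** We show by induction that the method performs the reflections of Step 2 for some choice of versions, with readings that satisfy (7). Suppose that this is true up to the present iteration.

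Let $x$ be a moving vertex of the present simplex, or the next vertex prescribed by Step 2. Let $v$ be its label, and suppose that $v$ is reflected at level $j$. Each passage replaces all three vertices of its block, and each block moves in each correction. So $x$ is an initial vertex (and $j=J$), or it is created at level $j-1$ or $j$.

Thus $x=Yv+O(\beta_{j-1})$ for some $Y\in\mathcal N$ with $|\Phi(Y)|_\infty\le2\tau_{j-1}$. By the definition of $\Phi$,

$$f_0(x)=r^2+O(\beta_{j-1}),\qquad\pi_a(x)=\pi_a(v)+O(\beta_{j-1}).$$

Consequently $\chi_a=\psi=1$ at $x$ in the term of (11) belonging to $v$, and

$$f(x)=f_0(x)+H(v)+\alpha_jM_v(x)=r^2+H(v)+o(\alpha_j\rho_j). \tag{12}$$

So moving vertices of different heights are ordered by their heights. The fixed vertices have smaller values than all of them.

The worst vertex is therefore the one prescribed by Step 2. At a test it is one of the two tied vertices, and the choice selects the version. The new vertex is never the next to be reflected, so its height is smaller than that of the next vertex to be reflected. Hence $f_1\le f_r<f_n$, and the reflection is accepted.

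At a test, the tied vertices are exactly $Y\kappa o_ky_1$ and $Y\kappa o_ky_2$, where $\kappa$ is $o(1)$-close to $I$. By the first equality in (12), the difference of their values is

$$F_a(\kappa o_ky_1)-F_a(\kappa o_ky_2)+\alpha_jM_v(Y\kappa o_ky_1).$$

Compare this with (4). For a strong coordinate it equals $\phi_i+o(\Phi_s)$. For a weak coordinate it equals $O(\Phi_s)+\alpha_j(\phi_i+o(|\Phi|_\infty))$. A positive difference makes vertex 1 the worst and selects version $+$; a negative difference selects version $-$. This is a reading of the form (7), and the induction is complete.

All simplices are images of $\Delta$ under an isometry followed by an affine map close to the identity. This proves (ii). By (12) the values of the 15 moving vertices tend to $r^2$. The fixed vertices keep their initial values, which are positive and less than $r^2$. This proves (iii). □

**Remark 1.** Only step 1 of the method is ever executed. Theorem 4 therefore holds for all expansion, contraction and shrink coefficients, provided that the reflection coefficient is 1. This includes the adaptive method of [9] and the restricted method of [11]. The tie-breaking rule is also irrelevant.

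**Remark 2.** For $n\ge16$ the set $\mathcal O$ is a neighborhood of $\Delta$. The method is affine invariant. Hence, for $n\ge16$, every nondegenerate simplex has a neighborhood from which the method fails on some $C^\infty$ strongly convex function.

## 7 Convex polynomials

The function of Theorem 4 cannot be a polynomial.

**Theorem 5.** *Let $f$ be a convex polynomial on $\mathbb R^n$, $n\ge2$, that is bounded below. Then $f_1^*=\dots=f_{n+1}^*$ for every nondegenerate initial simplex.*

*Proof.* Suppose not. By Lemma 1 we may assume that one vertex is fixed and that all steps are reflections. Place the origin at the corresponding vertex of $\Delta$. Then $S^{(k)}=Xg_k\Delta$ with $g_k\in O(n)$ and $g_{k+1}=g_kR_{i_k}$. The polynomial $F(g)=\sum_if(Xgy_i)$ is strictly decreasing along $(g_k)$.

Consider the polynomial functions on $O(n)$ of degree at most $\deg f$, with the $L^2$ inner product. Evaluation at $g$ is represented by a vector $u(g)$, which is the image of $u(I)$ under left translation by $g$. Left translations are isometries.

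Put $\delta_k=u(g_k)-u(g_{k+1})$. Then $\langle F,\delta_k\rangle>0$, and sums of consecutive $\delta_k$ have norm at most $2|u(I)|$.

Let $d$ be the least dimension that is spanned by arbitrarily long runs of consecutive $\delta_k$. There is $M$ such that any $M$ consecutive $\delta_k$ span dimension at least $d$. Take a long run that spans a $d$-dimensional space $W$, and let $F_W\ne0$ be the projection of $F$ on $W$.

Any $M$ consecutive vectors of the run span $W$. Up to isometry there are only finitely many such $M$-tuples. So each contains a vector with $\langle F,\delta_k\rangle\ge c|F_W|$, where $c>0$ does not depend on the run. Summing over the run shows that its length is at most $M(1+2|u(I)|/c)$. This contradicts the choice of $d$. □

## 8 Closing remarks

For $n\ge15$, Theorems 1 and 2 do not extend to almost all initial simplices, even for $C^\infty$ functions with almost constant Hessian. In McKinnon's examples the simplex degenerates. In ours it stays nearly regular, and no stopping test with a small tolerance on the diameter or on the spread of the values is ever met.

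The set $\mathcal O$ is very small, and the construction depends on exact arithmetic and on the fine structure of $f$. We do not claim that it persists under rounding errors or under perturbations of $f$. The bound 15 comes from the count in Lemma 7, and we do not know whether it is the least possible.
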